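# Juries Ranking LLMs: The Minimax Price of Unknown Judges

Claude

*Autonomous unpublished manuscript*

## Abstract

Leaderboards for large language models (LLMs) are often built from scores assigned by other LLMs whose error rates are unknown. Vossler et al. (2025) showed that a judge's score distributions identify the true ranking when answers have two quality levels, but need not do so for three or more. They left open how accurate a ranking can be and how much gold-standard labels help. We answer both questions, up to constant factors, for juries of conditionally independent judges. The minimax ranking error is the sum of an *aleatoric* term, which is the error when the judges are known, and an *epistemic* term, which is absent for two levels. Both are explicit in the numbers of questions, candidates and gold labels and in the quality of every judge. If there are $M\ge3$ levels and the candidates span $d$ dimensions of the probability simplex, exactly $2M-1-d$ judges are needed to guarantee a ranking without labels. The same number is the exponent with which weak judges amplify noise and model violations. We also give prior-free ranking certificates with finite-sample coverage.

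## 1 INTRODUCTION

Expert grading of free-form answers is slow and costly, so many benchmarks delegate it to an LLM judge or to a jury of them (Zheng et al., 2023; Verga et al., 2024). The resulting ranking has two sources of error. Sampling noise is aleatoric, and ignorance of how the judges err is epistemic.

Vossler et al. (2025) separated the two by placing judges and candidates on a probability simplex. With two quality levels, one consistent judge that beats chance identifies the ranking. With three or more, the judges' marginal score distributions can be compatible with opposite rankings. They proposed two problems for future work: finding the best accuracy achievable under constraints on judge quality, and comparing statistical correction with the collection of gold labels.

*This work determines the cost of not knowing the judges.* We ask (i) how accurately any procedure can rank candidates from a jury's joint scores and a budget of gold labels, and (ii) which procedure attains that accuracy.

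Suppose that $K$ candidates answer $n$ questions and that $g$ of the answers may be sent for gold labels. Judge $j$ separates adjacent levels by a margin of at least $\kappa_j$. The relevant summaries of the jury are the elementary symmetric polynomials

$$
e_r=\sum_{j_1<\dots<j_r}\kappa_{j_1}^2\cdots\kappa_{j_r}^2,\qquad \Lambda_r=\min\{1,e_r\}.
$$

If there are $M\ge3$ levels and the candidates spread over $d$ dimensions, we prove that the minimax ranking error, capped at one, has the order of

$$
\underbrace{\frac1{\sqrt{n\Lambda_{M-1}+g/K}}}_{\text{aleatoric term }\mathcal A}
\;+\;
\underbrace{\frac1{\sqrt{nK\Lambda_{2M-1-d}+g}}}_{\text{epistemic term }\mathcal E}.
\tag{1}
$$

For $M=2$ the second term disappears. Since $\Lambda_r=0$ for a jury of fewer than $r$ judges, (1) contains an exact threshold. Each further quality level requires two more judges, and each further dimension of the leaderboard saves one. The formula also prices gold labels: in the epistemic term, one label is worth $1/\Lambda_{2M-1-d}$ jury-scored answers.

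Both bounds have geometric proofs. For the upper bound, we extrapolate the leaderboard to the boundary of the simplex and cancel the remaining vertices one judge at a time. For the lower bound, we slide the vertices along a curve that preserves all low-order agreement statistics and reverses the order of two groups of candidates.

## 2 RELATED WORK

**LLM juries and gold labels.** Xu et al. (2026) estimate judge reliability from pairwise comparisons in a Bradley–Terry model. Mohammadi (2026) studies label-free estimation for binary juries empirically, and Kohli (2026) documents strong correlation between judges' errors. Prediction-powered inference (Angelopoulos et al., 2023) corrects arbitrary judges using gold labels, and Dorner et al. (2025) limit the resulting savings. We study judges that behave alike across candidates, which lets candidates share labels.

**Identifiability of latent class models.** Our model is that of Dawid and Skene (1979), observed in several populations as in Hui and Walter (1980). Three judges with invertible confusion matrices identify it (Kruskal, 1977; Allman et al., 2009). If each judge merely separates the levels, one population requires $2M-1$ judges (Tahmasebi et al., 2018). That $2M-1-d$ judges suffice with infinite data can be deduced from Theorem 2 of Lovitz and Petrov (2023), and a similar trade between rank and sensors appears in Wax and Ziskind (1989). We do not claim that implication as new. We show that this many judges are necessary even for *ranking*, and we find the finite-sample rate.

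**Rates for poorly separated mixtures.** The closest quantitative result is that of Gordon et al. (2024). For one population and at least $2M-1$ views with margin $\kappa$, they identify the parameters from $\kappa^{-O(M)}$ samples and prove a lower bound of $(M\kappa)^{-\Omega(M)}$. We borrow their use of product test functions that vanish on chosen components. Sharp exponents are known for one-dimensional parametric mixtures (Heinrich and Kahn, 2018; Wu and Yang, 2020) and for clustered spikes (Batenkov et al., 2021), and Li et al. (2022) treat multiple snapshots with full-rank amplitudes. Our lower bound uses moment matching as this literature does, and follows curves of constant moments as in Akinshin et al. (2017). It must also hold for a whole leaderboard at once, reverse an ordering, and withstand adaptively chosen labels. To our knowledge, matching rates for unequal judges, intermediate dimensions $d$ and ranking loss are new.

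## 3 JURIES ON THE SIMPLEX

Candidate $k$'s answer to question $i$ has a true score $S^*_{ik}\in\{1,\dots,M\}$ with distribution $\pi_k$. Questions are i.i.d., and true scores on the same question may be arbitrarily dependent. We call $\Pi=(\pi_1,\dots,\pi_K)$ the *leaderboard* and write $\bar\pi$ for its average column.

Candidates are to be ranked by $\mu_k=w^\top\pi_k$, where $w\in\mathbb R^M$ is known and not constant. The choice $w_m=m$ gives the expected score, and a coordinate vector gives the prevalence of one level.

Judges $j=1,\dots,J$ assign scores $\hat S^{(j)}_{ik}$, and we call the vector of these $J$ scores the *verdict*. Following Vossler et al., the *vertex* $\theta^{(j)}_m$ is the distribution of judge $j$'s score when the true score is $m$. Three observations explain the numbers in (1).

**1. A jury has product vertices.** For independent judges, the verdict distribution of candidate $k$ is $\gamma_k=\sum_m\pi_{k,m}\bigotimes_j\theta^{(j)}_m$. It records how often the judges agree, which their marginal distributions do not.

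**2. Each judge can cancel one vertex.** Center a function of one judge's score so that it has mean zero at a chosen vertex. Its product with any function of the other judges also has mean zero there. Hence $M-1$ judges can isolate one of $M$ known vertices. Comparing the true model with a rival involves $2M$ vertices, so $2M-1$ must be cancelled.

**3. Each dimension of the leaderboard removes one vertex.** Affine combinations of the $\gamma_k$ are observable. If the candidates span $d$ dimensions, some combination lies on a face of the simplex where $d$ levels have zero weight. The number of vertices left for the judges to cancel is then

$$D=2M-1-d.$$

## 4 MINIMAX LIMITS OF RANKING

Our first assumption combines the strong constancy of Vossler et al. with the conditional independence stated for their Bayesian model. Section 4.4 relaxes both.

**Assumption 1 (Constant, Independent Judges).** *Given all true scores, the $\hat S^{(j)}_{ik}$ are independent, with distributions $\theta^{(j)}_{S^*_{ik}}$.*

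Fix a function $\varphi:\{1,\dots,M\}\to[0,1]$ with $\varphi(1)=0$ and $\varphi(M)=1$. Let $b_{j,m}$ be its mean under $\theta_m^{(j)}$.

**Assumption 2 (Judge Quality).** *For given $\kappa_j\in(0,1]$, we have $b_{j,m+1}-b_{j,m}\ge\kappa_j$ for all $j$ and all $m<M$.*

With $\varphi(s)=\mathbf 1\{s>1\}$, this quantifies the monotonicity assumption of Vossler et al. With linear $\varphi$, it says that better answers receive higher average scores.

Let $s_1\ge s_2\ge\cdots$ be the singular values of $K^{-1/2}(\pi_k-\bar\pi)_{k\le K}$. Fix $p,\sigma>0$ and $d\in\{1,\dots,M-1\}$.

**Assumption 3 (Leaderboard Geometry).** *Every entry of $\bar\pi$ is at least $p$. If $d\ge2$, then also $s_d\ge\sigma$.*

The case $d=1$ therefore places no condition on the spread of the candidates.

A procedure sees all verdicts. It may then reveal the true scores of up to $g\le nK$ answers, chosen adaptively, before it outputs a ranking. Its loss charges each inverted pair by the size of the true gap:

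$$
L=\frac1{K^2}\sum_{k,k'}(\mu_k-\mu_{k'})_+\,\mathbf 1\{k\text{ is ranked below }k'\}.
$$

The minimax risk $\mathcal R$ is the infimum over procedures of the supremum of $\mathbb E L$ under Assumptions 1–3.

Constants $c,C$, and those implied by $\asymp$, depend only on $M,w,p,\sigma$. In particular, they do not depend on $n,K,J,g$ or the $\kappa_j$. Upper bounds hold for all parameter values. Lower bounds hold when $K\ge2d$ and $p,\sigma,\max_j\kappa_j$ are at most a constant $c_0(M,w)>0$. We define $\mathcal A$ and $\mathcal E$ by (1), with $1/0=\infty$. All proofs are in the Appendix.

### 4.1 Known judges and two levels

Known vertices leave $M-1$ cancellations to perform, and each costs a factor of the margin of the judge performing it. With two levels, knowing the vertices is unnecessary, because the mean of a weighted jury score is an increasing affine function of $\pi_{k,2}$.

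> **Theorem 1.**
> (i) For every $M\ge2$, if the judges' vertices are revealed to the procedure, the minimax risk is $\asymp\min\{1,\mathcal A\}$.
> (ii) For $M=2$ and unknown vertices, $\mathcal R\asymp\min\{1,\mathcal A\}$.

### 4.2 Three or more levels

With three levels, two candidates can have equal $\mu_k$ and different $\pi_k$. Moving the vertices can break this tie in either direction. Ranking then requires locating the vertices, which takes $D$ cancellations.

> **Theorem 2.** For $M\ge3$,
> $$\mathcal R\asymp\min\left\{1,\ \frac1{\sqrt{n\Lambda_{M-1}+g/K}}+\frac1{\sqrt{nK\Lambda_{2M-1-d}+g}}\right\}.$$

**Corollary 1.** *Let $M\ge3$. Consider models satisfying Assumptions 1 and 2 for some positive margins, with $\bar\pi>0$ and a leaderboard of affine dimension $d\ge1$. The verdict distributions identify the ranking in all such models if and only if $J\ge2M-1-d$.*

*Remark.* Theorem 2 gives three regimes for reaching a small error $\Delta$ when questions are plentiful. With $J<M-1$, the number of gold labels needed has order $K/\Delta^2$. With $M-1\le J<D$, it has order $1/\Delta^2$, however many candidates there are. With $J\ge D$, none are needed.

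### 4.3 The price depends on the leaderboard

**Example 1: Three judges cannot always rank three levels.** Three identical judges each return pass or fail. Consider the following two models, with $w_m=m$.

| Pass probability by level | $\pi_1$ | $\pi_2$ | $\mu_1$ | $\mu_2$ |
|---|---|---|---|---|
| $(1,5,7)/8$ | $(1,45,10)/56$ | $(1,15,5)/21$ | 2.16 | 2.19 |
| $(3,4,6)/8$ | $(0,5,9)/14$ | $(5,0,16)/21$ | 2.64 | 2.52 |

For each candidate, the first three moments of the pass probability agree across the two rows. The verdict distributions are therefore identical, although the rankings are opposite. By Corollary 1, a fourth judge removes the ambiguity. So does a third candidate off the line through the first two.

**Example 2: Equal, weak judges.** Let $\kappa_j=\kappa$, $\lambda=J\kappa^2\le1$ and $g=0$. Then $\Lambda_r\asymp\lambda^r$ for $r\le\min\{J,D\}$, which gives the following requirements.

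| Levels | Leaderboard | Judges needed | Order of $n\Delta^2$ for error $\Delta$ |
|---|---|---|---|
| 2 | arbitrary | 1 | $\lambda^{-1}$ |
| 3 | arbitrary | 4 | $\lambda^{-2}+\lambda^{-4}/K$ |
| 3 | $d=2$ | 3 | $\lambda^{-2}+\lambda^{-3}/K$ |
| 5 | arbitrary | 8 | $\lambda^{-4}+\lambda^{-8}/K$ |
| 5 | $d=4$ | 5 | $\lambda^{-4}+\lambda^{-5}/K$ |

A full-dimensional leaderboard with $K\ge1/\lambda$ can thus be ranked at the same rate as if the judges were known.

### 4.4 Biased and correlated judges

Now let the verdict for candidate $k$ at level $m$ have any distribution within total variation $\eta$ of $\bigotimes_j\theta_m^{(j)}$. Verdicts on different answers remain independent given the true scores. This permits both self-preference and correlation among judges. Let $\mathcal R_\eta$ be the minimax risk over this larger class.

> **Theorem 3.** For $M\ge3$ and $g=0$,
> $$\mathcal R_\eta\asymp\min\{1,\ \mathcal A+\mathcal E+\eta/\sqrt{\Lambda_D}\}.$$

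The last term is a floor that more questions cannot lower.

## 5 RANKING FRAMEWORK

### 5.1 Pooling judges into panels

Sort the judges so that $\kappa_1\ge\kappa_2\ge\cdots$. For $a=1,\dots,D$, panel $a$ consists of judges $a,a+D,a+2D,\dots$. Round each score independently to a bit $B_j$ with mean $\varphi(\hat S^{(j)})$, and summarize the verdict by

$$X_a=\sum_{j\in\text{panel }a}\kappa_jB_j,\qquad a=1,\dots,D.$$

Let $G_{a,m}(t)=\Pr(X_a\ge t)$ when the bits are independent with means $b_{j,m}$. For $v\in\mathbb R^M$, define

$$F[v](t_1,\dots,t_D)=\sum_mv_m\prod_aG_{a,m}(t_a).$$

Then $F[\pi_k]$ is the joint survival function of $X$ for candidate $k$. We write $\hat F_k$ for its empirical version.

A *monotone model* consists of any leaderboard $\Pi'$ and any $b'_{j,m}\in[0,1]$ that are nondecreasing in $m$. It defines $G'$ and $F'$ in the same way. No margins or spread are required of it.

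### 5.2 Fitting without gold labels

Give $\mathbb R^K$ the norm $|u|^2=K^{-1}\sum_ku_k^2$. For a family of functions $f=(f_k)_{k\le K}$ and a subspace $U\subseteq\mathbb R^K$, let

$$
\rho_1(f)=\Big(\frac1K\sum_k\|f_k\|_\infty^2\Big)^{1/2},\qquad
\rho_2(f)=\sup_{u\in U,\,|u|\le1}\Big\|\frac1K\sum_ku_kf_k\Big\|_\infty .
$$

Set $\varepsilon_1=n^{-1/2}+\eta$ and $\varepsilon_2=(nK)^{-1/2}+\eta$, with $\eta=0$ except in Theorem 3. The residuals of a monotone model are $f_k=F'[\pi'_k]-\hat F_k$. The procedure has three steps.

1. On half of the questions, find a monotone model whose residuals minimize $\rho_1$. Let $U$ be the row space of its leaderboard.
2. On the other half, find a monotone model whose residuals minimize $\rho_1/\varepsilon_1+\rho_2/\varepsilon_2$.
3. Rank by $w^\top\pi'_k$ from the second fit.

The first step learns how to pool the candidates, so that the second can use all of them to locate the vertices.

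### 5.3 Using gold labels

With $g$ labels, replace steps 2 and 3 as follows. Draw $g$ answers $(i,k)$ uniformly with replacement from the second half. For an orthonormal basis $(u^r)$ of $U$, rank by

$$\hat\mu=\sum_r\Big(\frac1g\sum_{(i,k)}w_{S^*_{ik}}u^r_k\Big)u^r .$$

The rate in Theorem 2 is attained by this estimator, by that of Section 5.2, or by labeling every candidate directly, whichever has the smallest bound.

### 5.4 Certifying comparisons

For each pair $k,k'$, discard the judges that have a conflict with either candidate, such as the candidates themselves. Form $D=2M-2$ panels from the rest. Retain every monotone model of the pair whose two residuals have supremum norm at most

$$\varepsilon_\alpha=n^{-1/2}\Big(c_1\sqrt D+\sqrt{\tfrac12\log(K^2/\alpha)}\Big),$$

where $c_1$ is the universal constant of Lemma 2. Certify that $k$ beats $k'$ if $w^\top\pi'_k>w^\top\pi'_{k'}$ in every retained model.

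> **Theorem 4.** Suppose that, for each pair, the remaining judges satisfy Assumption 1 on that pair and have $b_{j,m}$ nondecreasing in $m$. With probability at least $1-\alpha$, both of the following hold.
> (i) Every certificate is correct.
> (ii) A pair is certified whenever its judges satisfy Assumption 2, all entries of $(\pi_k+\pi_{k'})/2$ are at least $p$, and
> $$\mu_k-\mu_{k'}>C\sqrt{\log(K/\alpha)/(n\Lambda_{2M-2})},$$
> where $\Lambda_{2M-2}$ is computed from that pair's judges.

Part (i) holds even when the stated margins are wrong or the ranking is not identifiable.

## 6 DISCUSSION

The transition found by Vossler et al. between two and three levels is the appearance of the epistemic term in (1). Ranking needs less information than estimating the judges when $M=2$. For $M\ge3$ it needs, in the worst case, as many judges as recovering every $\pi_k$.

Here $M$ counts the true levels to which judges respond, and our lower bounds use judges with only two outputs. A pass/fail benchmark whose answers are obviously wrong, subtly wrong or correct has $M=3$ and $w=(0,0,1)$. A binary rubric therefore does not by itself remove the epistemic term.

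The results have limitations. They are worst-case over judges with given margins, and juries with well-conditioned confusion matrices can succeed with fewer members. We have not optimized the dependence of the constants on $M$, studied the computational cost of the fits, or run experiments. Finally, Theorem 3 shows that weak juries are very sensitive to shared errors. When such errors are large, further assumptions or gold labels are necessary.

# Supplementary Materials

## A GEOMETRIC DETAILS

We write $\|\cdot\|$ for the Euclidean and operator norms, and $|\Pi|^2=K^{-1}\sum_k\|\pi_k\|^2$ for an $M\times K$ matrix. An inverted pair has a gap no larger than the sum of its two estimation errors. Hence ranking by any vector $\hat\mu$, with ties broken arbitrarily, gives

$$L\le2\,|\hat\mu-\mu-z\mathbf 1|\qquad\text{for every }z\in\mathbb R.\tag{2}$$

### A.1 Panels separate the levels

Both $G_{a,m}(t)$ and $G'_{a,m}(t)$ are nondecreasing in $m$, by a monotone coupling of the bits. Put

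$$V=\sum_j\kappa_j^2,\qquad V_a=\sum_{j\in\text{panel }a}\kappa_j^2,\qquad h_a=\tfrac18\min\{1,\sqrt{V_a}\},\qquad H_r=h_1\cdots h_r .$$

**Lemma 1.** *(i) For $m<m'$, some $t$ satisfies $G_{a,m'}(t)-G_{a,m}(t)\ge h_a$. (ii) $H_r^2\ge c\Lambda_r$ for $r\le D$.*

*Proof.* (i) Assume $V_a>0$ and let $\beta=\min\{1,V_a^{-1/2}\}$. For $s\in[0,1]$, give $B_j$ the mean $b_{j,m}+s\beta\kappa_j$, which is at most $b_{j,m'}$. Let $x_0$ be the mean of $X_a$ at $s=0$. Let $\psi$ be the distribution function of the uniform law on $[x_0-3\sqrt{V_a},\,x_0+3\sqrt{V_a}]$.

For every $s$, the mean of $X_a$ is within $\beta V_a\le\sqrt{V_a}$ of $x_0$, and its variance is at most $V_a/4$. By Chebyshev's inequality, $|X_a-x_0|\le2\sqrt{V_a}$ with probability at least $3/4$. On this event, changing one bit keeps $X_a$ inside the interval, since $\kappa_j\le\sqrt{V_a}$. Therefore

$$\frac{d}{ds}\mathbb E\psi(X_a)\ge\sum_{j\in\text{panel }a}\beta\kappa_j\cdot\frac34\cdot\frac{\kappa_j}{6\sqrt{V_a}}=h_a .$$

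Integrate over $s$ and use monotonicity to reach level $m'$. The claim follows because $\psi$ is an average of threshold indicators.

(ii) Sorting gives $V_a\ge D^{-1}\sum_{j\ge a}\kappa_j^2$. Also $e_r\le\prod_{a\le r}\sum_{j\ge a}\kappa_j^2$. If $V\le2D$, then $\min\{1,V_a\}\ge V_a/(2D)$, so $H_r^2\ge ce_r$. If $V>2D$, every $V_a$ exceeds one. ∎

**Lemma 2.** *There is a universal constant $c_1$ such that, for independent $Y_i\in\mathbb R^D$ and fixed reals $\lambda_i$,*

$$\mathbb E\sup_t\Big|\sum_i\lambda_i\big(\mathbf 1\{Y_i\ge t\}-\Pr(Y_i\ge t)\big)\Big|^2\le c_1^2D\sum_i\lambda_i^2 .$$

This is the standard maximal inequality for orthants, which have VC dimension $D$. The first moment is bounded by symmetrization and chaining, with covering numbers taken under the empirical measure weighted by $\lambda_i^2$ (van der Vaart and Wellner, 1996, Sections 2.2, 2.3 and 2.6). The variance is at most $\sum_i\lambda_i^2$ by the Efron–Stein inequality.

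### A.2 Cancelling vertices

Fix a monotone model. Take any set of panels, any thresholds $t_a$ and any constants $z_a\in[0,1]$. Expanding the products gives, for all $v,v'\in\mathbb R^M$,

$$
\Big|\sum_mv_m\prod_a\big(G_{a,m}(t_a)-z_a\big)-\sum_lv'_l\prod_a\big(G'_{a,l}(t_a)-z_a\big)\Big|
\le2^D\,\|F[v]-F'[v']\|_\infty .
\tag{3}
$$

Suppose $H_{M-1}>0$ and fix $m$. Assign the panels $1,\dots,M-1$ bijectively to the levels $r\ne m$, writing $a_r$ for the panel of level $r$. Let $t_r$ separate levels $m$ and $r$ as in Lemma 1. The statistic

$$
f_m(X)=\prod_{r\ne m}\frac{\mathbf 1\{X_{a_r}\ge t_r\}-G_{a_r,r}(t_r)}{G_{a_r,m}(t_r)-G_{a_r,r}(t_r)}
\tag{4}
$$

has mean one at level $m$ and mean zero at every other level. It satisfies $|f_m|\le1/H_{M-1}$.

### A.3 Extrapolating to the boundary

**Lemma 3.** *Let the columns of an $M\times K$ matrix $\Pi^\circ$ each sum to one. Suppose their mean $\bar\pi^\circ$ has entries at least $p'>0$, and that $s_d^\circ>0$, where $s_d^\circ$ is defined from $\Pi^\circ$ as $s_d$ is from $\Pi$. For every $m$ there is a vector $u$ in the row space of $\Pi^\circ$, with $|u|\le1+\sqrt2/s^\circ_d$, such that $v=K^{-1}\sum_ku_k\pi_k^\circ$ has $v_m\ge p'$ and at least $d$ zero entries.*

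*Proof.* Write the singular value decomposition as $\pi^\circ_k-\bar\pi^\circ=\sum_rs^\circ_ru^r_k\nu^r$, keeping only positive singular values. The $\nu^r\in\mathbb R^M$ are orthonormal with zero sum. The $u^r$ are orthonormal for $|\cdot|$ and orthogonal to $\mathbf 1$. Both the $u^r$ and $\mathbf 1$ lie in the row space.

The polytope $\{z\in\mathbb R^d:\bar\pi^\circ+\sum_{r\le d}z_r\nu^r\ge0\}$ contains $0$. Its points correspond to probability vectors, so they satisfy $\|z\|\le\sqrt2$. The $m$th coordinate of that vector is maximized at a vertex $z$, where it is at least $p'$ and at least $d$ constraints are tight. Take $u=\mathbf 1+\sum_{r\le d}(z_r/s_r^\circ)u^r$. ∎

### A.4 Stability of the vertices

**Lemma 4.** *Let $H_D>0$, $p'\in(0,1]$ and $\varepsilon\ge0$, and fix a monotone model. Suppose that:*

*(a) for each $m$ there are $v,v'\in\mathbb R^M$ with $v_m\ge p'$, at least $d$ zero entries in $v$, and $\|F[v]-F'[v']\|_\infty\le\varepsilon$;*

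*(b) there are probability vectors $\bar v,\bar v'$ with $\bar v_M\ge p'$ and $\|F[\bar v]-F'[\bar v']\|_\infty\le\varepsilon$.*

*If $\tau=2^D\varepsilon/(p'H_D)$ is less than $(p'/4)^M$, there is a matrix $T$ such that*

$$\|T-I\|\le C\tau,\qquad \|v'-Tv\|\le\frac{C\,\|F[v]-F'[v']\|_\infty}{H_{M-1}}\quad\text{for all }v,v'\in\mathbb R^M .$$

*Proof.* Let $\delta_a(m,l)=\|G_{a,m}-G'_{a,l}\|_\infty/h_a$.

**Step 1: A product bound.** Fix $m$ and distinct panels $a_1,\dots,a_M$, and take $v,v'$ from (a). On panel $a_l$, choose a threshold $t$ attaining $\delta_{a_l}(m,l)$ and subtract $G'_{a_l,l}(t)$. This cancels the whole second sum in (3).

There remain $D-M=M-1-d$ panels, and $v$ has at most that many nonzero entries besides $v_m$. Assign each remaining panel $a$ a level $r\ne m$ so that all those entries are covered. Subtract $G_{a,r}(t)$ at a threshold separating $r$ from $m$ by at least $h_a$. Only term $m$ of the first sum survives, and (3) gives

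$$\prod_{l=1}^M\delta_{a_l}(m,l)\le\tau .\tag{5}$$

**Step 2: Matching the vertices.** Consider a grid with rows $a\le D$ and columns $l\le M$. Give cell $(a,l)$ the color $m$ if $\delta_a(m,l)<p'/4$. By Lemma 1, a cell has at most one color. A *transversal* is a choice of one cell in each column, all in distinct rows. By (5), every transversal contains all $M$ colors. So every cell has a color $\chi(a,l)$, and every transversal contains each color exactly once.

Suppose that every row has a single color. Then some row $a$ has color 1. Choose $t$ with $G_{a,M}(t)-G_{a,1}(t)\ge h_a$. Monotonicity and the coloring give

$$\sum_m\bar v_mG_{a,m}(t)\ge G_{a,1}(t)+p'h_a,\qquad \sum_l\bar v'_lG'_{a,l}(t)\le G_{a,1}(t)+p'h_a/4 .$$

By (b), $\varepsilon\ge3p'h_a/4$. This forces $\tau>1$, a contradiction.

Hence some row $a_0$ has more than one color. Given $l$, choose $l'$ with $\chi(a_0,l')\ne\chi(a_0,l)$. For any $a\ne a_0$, the pairs $\{(a_0,l),(a,l')\}$ and $\{(a_0,l'),(a,l)\}$ extend to transversals by the same $M-2$ cells. They therefore carry the same two colors, so $\chi(a,l)=\chi(a_0,l)$. Thus the color is a permutation $\chi(l)$ of the columns.

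If $l<l'$ and $\chi(l)>\chi(l')$, Lemma 1 gives a threshold with $G'_{a,l}(t)-G'_{a,l'}(t)>h_a/2$. This contradicts monotonicity, so $\chi$ is the identity. For $m\ne l$, the triangle inequality now gives

$$\delta_a(m,l)\ge\tfrac34,\qquad \|G'_{a,m}-G'_{a,l}\|_\infty\ge h_a/2 .$$

Returning to (5), we obtain $\delta_a(l,l)\le(4/3)^{M-1}\tau$ for all $a$ and $l$.

**Step 3: Comparing coordinates.** Construct $f'_l$ as in (4) from $G'$, with denominators of magnitude at least $h_{a_r}/2$. Let $T_{lm}$ be its mean at true level $m$:

$$T_{lm}=\prod_{r\ne l}\frac{G_{a_r,m}(t_r)-G'_{a_r,r}(t_r)}{G'_{a_r,l}(t_r)-G'_{a_r,r}(t_r)} .$$

Inequality (3) gives the stated bound on $v'-Tv$. For $m\ne l$, apply (5) with the unused panel $a_l=M$ to get

$$|T_{lm}|\le2^{M-1}\prod_{r\ne l}\delta_{a_r}(m,r)\le2^{M-1}\cdot\tfrac43\tau .$$

For $m=l$, each factor is within $2\delta_{a_r}(l,l)\le C\tau$ of one. ∎

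## B PROOFS OF THE UPPER BOUNDS

### B.1 A deterministic bound

**Lemma 5.** *Let $\Pi$ satisfy Assumption 3, and let $H_D>0$. Let $\tilde\Pi$ be any leaderboard and $U$ a subspace containing $\mathbf 1$. Obtain $\Pi^\circ$ by projecting the rows of $\tilde\Pi$ onto $U$, and set $\xi=|\tilde\Pi-\Pi|+|\Pi^\circ-\Pi|$. For a monotone model, evaluate $\rho_1,\rho_2$ on the family $F'[\pi'_k]-F[\tilde\pi_k]$. Then ranking by $w^\top\pi'_k$ has*

$$L\le C\big(\xi+\rho_1/H_{M-1}+\rho_2/H_D\big).$$

*Proof.* We have $s_1\le1$. Also $s_1\le Cs_d$, trivially for $d=1$ and by Assumption 3 otherwise. Every ranking therefore has $L\le Cs_1\le Cs_d$. So we may assume that $s_d>0$, $\xi\le ps_d/2$ and $\rho_2\le cs_dH_D$ for a small constant $c$.

Since $\mathbf 1\in U$, the columns of $\Pi^\circ$ sum to one and have the same mean as those of $\tilde\Pi$. That mean has entries at least $p/2$, and Weyl's inequality gives $s^\circ_d\ge s_d/2$. For each $m$, Lemma 3 supplies $u\in U$ with $|u|\le4/s_d$. Because $u\in U$, we have $\sum_ku_k\pi^\circ_k=\sum_ku_k\tilde\pi_k$.

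Condition (a) of Lemma 4 thus holds with $v'=K^{-1}\sum_ku_k\pi'_k$, $p'=p/2$ and $\varepsilon=4\rho_2/s_d$. Taking $u=\mathbf 1$ gives (b), and $\tau$ is small enough by the choice of $c$. We obtain $T$ with $\|T-I\|\le C\rho_2/(s_dH_D)$. Now write

$$\pi'_k-\pi_k-(T-I)\bar\pi=(\pi'_k-T\tilde\pi_k)+T(\tilde\pi_k-\pi_k)+(T-I)(\pi_k-\bar\pi).$$

In root mean square over $k$, the three terms are at most $C\rho_1/H_{M-1}$, $C\xi$ and $Cs_1\rho_2/(s_dH_D)$. The shift $(T-I)\bar\pi$ is common to all candidates, so (2) finishes the proof. ∎

### B.2 Upper bounds in Theorems 1–3

The loss is always at most $C$. This covers $n=1$, so assume $n\ge2$.

**Direct labeling.** If $g\ge K$, averaging $\lfloor g/K\rfloor$ labels per candidate gives risk at most $C\sqrt{K/g}$ by (2). For $g<K$ this bound is trivial.

**Theorem 1.** With known vertices, the sample mean of (4) estimates $\pi_{k,m}$ with standard deviation at most $1/(\sqrt nH_{M-1})$. Lemma 1(ii), (2) and direct labeling prove the upper bound in (i).

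For $M=2$, the statistic $\sum_j\kappa_jB_j$ has mean $z_0+z_1\pi_{k,2}$, where $z_1\ge V$ and neither coefficient depends on $k$. Its variance is at most $(V+z_1^2)/4\le z_1^2/\Lambda_1$. Rank by its sample mean, in the direction given by the sign of $w_2-w_1$. An increasing affine map does not change a ranking, so (2) gives risk at most $C/\sqrt{n\Lambda_1}$. Together with direct labeling, this proves the upper bound in (ii).

**The first fit.** Assume $H_{M-1}>0$. The minimizers in Section 5.2 exist by compactness. Denote the first fitted model by double primes. The model $(b,\Pi)$ is feasible, and $\mathbb E\hat F_k$ is within $\eta$ of $F[\pi_k]$. Lemma 2 and the triangle inequality give

$$\mathbb E\,\rho_1\big((F''[\pi''_k]-F[\pi_k])_k\big)\le C\varepsilon_1 .$$

The row space $U$ of $\Pi''$ has dimension at most $M$ and contains $\mathbf 1$. The means of $f_m$ under the $K$ fitted distributions form a vector in $U$, and its means under $(b,\Pi)$ form row $m$ of $\Pi$. By (3), each row of $\Pi$ has expected distance at most $C\varepsilon_1/H_{M-1}$ from $U$.

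Let $\tilde\Pi$ contain the empirical frequencies of the true scores in the second half. Since $\mathbb E|\tilde\Pi-\Pi|\le C/\sqrt n$, we get

$$\mathbb E\xi\le C\varepsilon_1/H_{M-1}.\tag{6}$$

**The second fit.** Assume $H_D>0$. Condition on the first half and on all true scores. The summaries $X$ of the remaining answers are then independent, and the conditional mean of $\hat F_k$ is within $\eta$ of $F[\tilde\pi_k]$.

Apply Lemma 2 to each candidate. Apply it also to each vector $u$ of an orthonormal basis of $U$, with weights $u_k/(Kn_2)$, where $n_2$ is the size of the second half. These squared weights sum to $1/(Kn_2)$. It follows that the residuals of the feasible model $(b,\tilde\Pi)$ satisfy $\mathbb E[\rho_1/\varepsilon_1+\rho_2/\varepsilon_2]\le C$.

By minimality and the triangle inequality, the same bound holds for the family $F'[\pi'_k]-F[\tilde\pi_k]$. Lemma 5 and (6) give

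$$\mathbb EL\le C\big(\varepsilon_1/H_{M-1}+\varepsilon_2/H_D\big).\tag{7}$$

With Lemma 1(ii) and $H_{M-1}\ge H_D$, this is the upper bound in Theorem 3.

**Gold labels.** Given all verdicts, bits and true scores, the estimator of Section 5.3 has mean $w^\top\Pi^\circ$ and total variance at most $M\|w\|_\infty^2/g$. By (2) and (6), its risk is at most $C\big((n\Lambda_{M-1})^{-1/2}+g^{-1/2}\big)$. This does not require $H_D>0$. Combining it with (7) and direct labeling,

$$\mathcal R\le C\min\Big\{1,\ \sqrt{K/g},\ (n\Lambda_{M-1})^{-1/2}+\min\{(nK\Lambda_D)^{-1/2},g^{-1/2}\}\Big\}\le C\min\{1,\mathcal A+\mathcal E\}.\qquad∎$$

### B.3 Proof of Theorem 4

By Lemma 2 and McDiarmid's inequality, each of the fewer than $K^2$ empirical survival functions is within $\varepsilon_\alpha$ of its mean, except with probability $\alpha/K^2$. When all of them are, the true model is retained for every pair. This proves (i).

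On the same event, apply Lemma 5 to a pair, with $K=2$, $d=1$, $\tilde\Pi=\Pi$ and $U=\mathbb R^2$. Then $\xi=0$, and every retained model has $\rho_2\le\rho_1\le2\varepsilon_\alpha$. If such a model ties or reverses the pair, it permits a ranking with $L=(\mu_k-\mu_{k'})/4$. The gap is then at most $C\varepsilon_\alpha/H_D$, and Lemma 1(ii) proves (ii). ∎

## C PROOFS OF THE LOWER BOUNDS

In this section all true scores are independent. Each level has a real *position*. At position $x$, judge $j$ outputs $M$ with probability $\frac12+\kappa_jx$ and outputs 1 otherwise. We encode these outputs as $Z_j=1$ and $Z_j=-1$, so the verdict distribution at $x$ is

$$\theta_x(Z)=\prod_j\big(\tfrac12+\kappa_jxZ_j\big).$$

A *configuration* $(x,\pi)$ consists of increasing positions in $[-\bar x,\bar x]$ with gaps at least one, and a probability vector with entries bounded below by a positive constant. That constant and $\bar x$ depend only on $M$ and $w$. We take $\kappa_j\le1/(4\bar x)$, so these judges are well defined and satisfy Assumptions 1 and 2.

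Since $\kappa_j\le1$, we have $(r+1)e_{r+1}\ge(V-r)e_r$. Hence

$$V>2M\quad\Longrightarrow\quad\Lambda_r=1\ \text{ for all }r\le2M.\tag{8}$$

### C.1 Information in verdicts and labels

**Lemma 6.** *Let $V\le2M$ and $1\le r\le2M$. Suppose that configurations $(x,\pi)$ and $(y,\pi')$ differ by at most $t$ in every coordinate, and that $\sum_m\pi_mx_m^s=\sum_m\pi'_my_m^s$ for all $s<r$. Then:*

*(i) their verdict distributions satisfy $\mathrm{KL}(\gamma\|\gamma')\le Ct^2\Lambda_r$;*

*(ii) given any verdict, their posterior distributions of the true score have KL divergence at most $Ct^2$.*

*Proof.* (i) Under $\theta_{y_1}$, the variables $Y_j=Z_j/(\frac12+\kappa_jy_1Z_j)$ are independent and centered, with variances at most 6. Moreover,

$$\theta_x/\theta_{y_1}=\prod_j\big(1+(x-y_1)\kappa_jY_j\big).$$

Let $\Delta_s=\sum_m\pi_m(x_m-y_1)^s-\sum_m\pi'_m(y_m-y_1)^s$. It vanishes for $s<r$, and $|\Delta_s|\le C^st$ otherwise. Using $\gamma'\ge c\,\theta_{y_1}$ and the orthogonality of distinct products of the $Y_j$,

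$$\mathrm{KL}(\gamma\|\gamma')\le C\sum_Z\frac{(\gamma-\gamma')^2}{\theta_{y_1}}\le C\sum_{s\ge r}6^se_s\Delta_s^2\le Ct^2e_r\prod_j(1+C\kappa_j^2).$$

The last step uses $e_{r+s}\le e_re_s$. Since $V\le2M$, the product is bounded and $e_r\le C\Lambda_r$.

(ii) Let $Y=\sum_j\kappa_jZ_j$. Then $\partial_x\log\theta_x(Z)=2Y+O(1)$, uniformly on $[-\bar x,\bar x]$. The posteriors are the softmax distributions of $\ell_m=\log(\pi_m\theta_{x_m}(Z))$ and $\ell'_m=\log(\pi'_m\theta_{y_m}(Z))$, and $\|\ell-\ell'\|_\infty\le Ct(1+|Y|)$.

Let $m_*=M$ if $Y\ge0$, and $m_*=1$ otherwise. In both $\ell$ and $\ell'$, coordinate $m_*$ exceeds every other coordinate by at least $2|Y|-C$. The same is true on the segment between them, so every softmax along it puts mass at most $Ce^{-2|Y|}$ outside $m_*$. By Taylor's theorem, the KL divergence is half the variance of $\ell-\ell'$ under one of these distributions. It is therefore at most $Ct^2(1+|Y|)^2e^{-2|Y|}\le Ct^2$. ∎

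Given all verdicts, the true scores remain independent, and each posterior depends only on its own verdict. Suppose that two models differ only for the candidates in a set $S$, and that Lemma 6 applies to each of them. Let $N_k$ count the labels spent on candidate $k$. By the chain rule, the KL divergence between the complete transcripts of any adaptive procedure is at most

$$Ct^2\sum_{k\in S}\big(n\Lambda_r+\mathbb EN_k\big),\tag{9}$$

where the expectation is under the first model.

### C.2 A tie that the judges can break

For positions $x_1<\dots<x_M$ and a polynomial $q$, define

$$P(z)=\prod_m(z-x_m),\qquad \zeta_m=\frac1{P'(x_m)},\qquad \Phi(q)=\sum_mw_m\operatorname*{Res}_{z=x_m}\frac{q(z)}{P(z)^2}.$$

The residues of a rational function sum to zero when its denominator's degree exceeds its numerator's by at least two. In particular, $\sum_m\zeta_mx_m^s=0$ for $s\le M-2$.

**Lemma 7.** *There are positions with gaps at least two such that $w^\top\zeta\ne0$ and $\Phi(1)\ne0$.*

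*Proof.* Choose $m$ with $w_m\ne w_{m+1}$. Subtracting a constant from $w$ changes neither quantity, so assume $w_m=0$. Let $x_{m+1}\downarrow x_m$ with the other positions fixed. In both sums, all terms except term $m+1$ stay bounded. That term is a nonzero multiple of $1/P'(x_{m+1})$ or of $P''(x_{m+1})/P'(x_{m+1})^3$, and both diverge. So both sums are nonzero for some positions. A dilation multiplies each by a nonzero factor and makes the gaps at least two. ∎

Fix these positions.

**Lemma 8.** *Let $M\ge3$. There are nonzero reals $a_1,\dots,a_M$ and reals $z_0,z_1$ such that $\pi^*_m=a_m(x_m-z_0)$ is a positive probability vector, and $\nu_m=a_m(x_m-z_1)$ satisfies*

$$\mathbf 1^\top\nu=0,\qquad w^\top\nu=0,\qquad \Phi(z-z_1)\ne0 .$$

*Proof.* First suppose that $w$ is constant except at one level $r$. Take $z_1=x_r$, so that $\Phi(z-z_1)$ is a nonzero multiple of $P'(x_r)^{-2}$. Choose a level $r'$ adjacent to $r$, and place $z_0$ just beyond $x_{r'}$, on the side away from $x_r$. The ratio $(x_m-z_1)/(x_m-z_0)$ is zero at $r$, negative at $r'$, and positive at the other $M-2\ge1$ levels. Choose a positive probability vector $\pi^*$ under which it has mean zero, and set $a_m=\pi_m^*/(x_m-z_0)$. Then $\mathbf 1^\top\nu=0$ and $\nu_r=0$, so $w^\top\nu=0$.

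In every other case, there is an interval $I$ of levels such that some average of $w$ over $I$ equals some average over its complement, both with strictly positive weights. If $w$ takes at least three values, let $I$ be one level with an intermediate value. If it takes two values, each at least twice, let $I$ be two adjacent levels with different values.

Let $\nu$ equal the averaging weights off $I$ and their negatives on $I$. Place $z_0$ just below the positions in $I$ and $z_1$ just above them. Since $\Phi(1)\ne0$, we can choose $z_1$ with $\Phi(z-z_1)\ne0$. Set $a_m=\nu_m/(x_m-z_1)$. The ratio $(x_m-z_0)/(x_m-z_1)$ is negative exactly on $I$, so $a_m(x_m-z_0)>0$ for every $m$. Finally, rescale the $a_m$ so that these numbers sum to one. ∎

### C.3 Sliding the vertices

**Lemma 9.** *For real $t$ near zero, there are positions $y_m(t)$ and linear maps $\beta^t$ from real polynomials to $\mathbb R^M$, smooth in $t$, with $y_m(0)=x_m$ and $\beta^0_m(q)=a_mq(x_m)$, such that:*

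*(i) $\sum_m\beta^t_m(q)\,y_m(t)^s$ does not depend on $t$ when $\deg q\le d$ and $s<D$;*

*(ii) $\frac{d}{dt}w^\top\beta^t(q)\big|_{t=0}=\Phi(q)$.*

*Proof.* Let $W$ be the polynomial of degree at most $M-1$ with $W(x_m)=1/(a_mP'(x_m))$. Choose disjoint closed discs around the $x_m$ on which $W$ has no zero, with boundaries $\Gamma_m$. For small $t$, the monic polynomial $P-tW$ has one simple real root $y_m(t)$ in each disc. Define

$$\beta^t_m(q)=\frac1{2\pi\mathrm i}\oint_{\Gamma_m}\frac{q}{W\,(P-tW)}\,dz=\frac{q(y_m)}{W(y_m)\,(P-tW)'(y_m)} .$$

At $t=0$ this equals $a_mq(x_m)$. Differentiating under the integral gives

$$\frac{d}{dt}\big[\beta^t_m(q)\,y_m(t)^s\big]=\frac1{2\pi\mathrm i}\oint_{\Gamma_m}\frac{z^sq}{(P-tW)^2}\,dz .$$

Setting $s=t=0$ proves (ii). Summing over $m$ adds up all residues of the integrand. This sum is zero when $s+\deg q\le2M-2$, which proves (i) because $D-1+d=2M-2$. ∎

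### C.4 Lower bounds in Theorems 1–3

**The base leaderboard.** For $M\ge3$, consider the space

$$\{\beta^0(q):\deg q\le d,\ \mathbf 1^\top\beta^0(q)=0\}.$$

It has dimension $d$, because $\beta^0$ is injective on polynomials of degree at most $M-1$ and $\mathbf 1^\top\pi^*=1$. It contains $\nu\ne0$. Choose an orthonormal basis $\nu^1,\dots,\nu^d$ with $\nu^1=\nu/\|\nu\|$, and let $r_0=\frac12\min_m\pi^*_m$.

Distribute the candidates as evenly as possible among the $2d$ points $\pi^*\pm r_0\nu^r$. Each point receives at least $K/(4d)$ candidates. Along any unit direction in the span of the $\nu^r$, their variance is at least $r_0^2/(2d)$, so $s_d\ge r_0/\sqrt{2d}$. For small $c_0$, Assumption 3 therefore holds for this leaderboard and for all perturbations of its columns by at most a small constant.

Each $\pi_k$ equals $\beta^0(q_k)$ for some $q_k$ of degree at most $d$. Let $I_+$ and $I_-$ be the sets of candidates at $\pi^*+r_0\nu^1$ and $\pi^*-r_0\nu^1$. These candidates are tied, since $w^\top\nu=0$. For $M=2$, instead put every candidate at $(\frac12,\frac12)$ and split them as evenly as possible into $I_+$ and $I_-$.

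**The aleatoric term.** Keep the positions fixed, so that revealing the vertices gives no information. For $\omega\in\{\pm1\}^K$, replace $\pi_k$ by $\pi_k+t\omega_k\zeta$. This preserves all moments of order less than $M-1$.

Take $k\in I_+$, $k'\in I_-$ and $\omega$ with $(\omega_k,\omega_{k'})=(1,-1)$. Flipping these two signs reverses the pair, whose gap has size $2t|w^\top\zeta|$. If $V\le2M$, then (9) bounds the KL divergence between the two transcripts by

$$Ct^2\big(n\Lambda_{M-1}+\mathbb E_\omega N_k+\mathbb E_\omega N_{k'}\big).$$

If $V>2M$, revealing all true scores bounds it by $Cnt^2$, which by (8) is a bound of the same form.

Average over the pairs $(k,k')$ and over these $\omega$, which make up a quarter of all sign vectors. Since $\sum_kN_k\le g$, the average divergence is at most $Ct^2(n\Lambda_{M-1}+g/K)$. Choose $t=c\min\{1,\mathcal A\}$ so that this is at most $1/2$. By the inequalities of Pinsker and Jensen, the two probabilities of misordering the pair sum to at least $1/2$ on average. There are at least $cK^2$ pairs, so the Bayes risk under uniform $\omega$ is at least $ct$.

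This proves both lower bounds in Theorem 1. It also shows that $\mathcal R\ge c\min\{1,\mathcal A\}$ for every $M$.

**The epistemic term.** Let $M\ge3$. If $V>2M$, then $\mathcal E\le\mathcal A$ by (8), and nothing remains to prove. Otherwise, let model $t$ have positions $y(t)$ and candidates $\beta^t(q_k)$. For small $|t|$ these are probability vectors, by continuity and Lemma 9(i) with $s=0$, and Assumptions 1–3 hold.

For $k\in I_+$ and $k'\in I_-$, Lemmas 8 and 9(ii) give

$$\mu_k-\mu_{k'}=\frac{2r_0}{\|\nu\|}\,\Phi(z-z_1)\,t+O(t^2).$$

Models $t$ and $-t$ thus order all these pairs oppositely, with gaps of at least $ct$. The two losses of any ranking sum to at least $ct$.

By Lemma 9(i) and (9) with $r=D$, the transcripts of the two models have KL divergence at most $Ct^2(nK\Lambda_D+g)$. For $t=c\min\{1,\mathcal E\}$, their total variation distance is at most $1/2$. Hence $\mathcal R\ge c\min\{1,\mathcal E\}$, which completes the proof of Theorem 2.

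**Model violations.** Since $\mathcal R_\eta\ge\mathcal R$, only the term involving $\eta$ remains, and we may assume $\Lambda_D>0$. Let $t=c\min\{1,\eta/\sqrt{\Lambda_D}\}$. If $V\le2M$, take the sliding models $t$ and $-t$. If $V>2M$, take the models with signs $\omega$ and $-\omega$, where $\omega$ is $1$ on $I_+$ and $-1$ elsewhere. In both cases the two models order $I_+$ and $I_-$ oppositely, with gaps of at least a constant times $t$. Each candidate's two verdict distributions are within total variation $Ct\sqrt{\Lambda_D}$.

A maximal coupling gives, for each candidate, a random map from the second verdict distribution to the first. It changes the verdict with probability at most $Ct\sqrt{\Lambda_D}$. All levels have probability bounded below, so for small $c$ this probability is at most $\eta$ conditionally on any level. Apply these maps independently to the answers of the second model. The result belongs to the class of Section 4.4 and has exactly the same observable distribution as the first model. Every procedure therefore has risk at least a constant times $t$ in one of them, which completes the proof of Theorem 3. ∎

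### C.5 Proof of Corollary 1

Let $J\ge D$, so that $H_D>0$, and suppose that another model has the same verdict distributions. Apply Lemma 3 to $\Pi$ with $p'=\min_m\bar\pi_m$. Together with the average candidate, it verifies the conditions of Lemma 4 with $\varepsilon=0$. Hence $T=I$ and $\pi'_k=\pi_k$ for every $k$.

If $J<D$, then $\Lambda_D=0$ and $V\le2M$. By Lemma 6(i), the sliding models $t$ and $-t$ have identical verdict distributions. For small $t>0$, both leaderboards have affine dimension $d$, and they rank $I_+$ and $I_-$ in opposite orders. ∎
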